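# Causal Effects of Imaging Exposures under Rough Confounding: Identification and Minimax Rates without Valid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear structural equation model with an imaging exposure, finitely many scalar instruments determine only finitely many linear functionals of the causal effect, even if all are valid. We show that the fine-scale structure of the image can determine the whole effect. Suppose that the exposure error is the sum of the footprints of unmeasured confounders and an exogenous field, whose covariance is unknown but whose reproducing kernel Hilbert space is known. If no nonzero combination of footprints lies in this space, the effect function is identified although every instrument may be invalid. Otherwise, provided the outcome has noise of its own, no finite set of valid instruments identifies it.

For a Gaussian exogenous field, finitely many confounders and at most $n/2$ covariates, we find the minimax rate over Sobolev balls up to constants. It depends on the sample size $n$, the image resolution and a roughness exponent $\kappa\in(0,1]$, and is attained by one eigendecomposition followed by least squares. For fully observed images and sufficiently smooth effects, smooth regional averages have minimax error $n^{-1/2}+n^{-\kappa/(1-\kappa)}$. They are therefore root-$n$ estimable exactly when $\kappa\ge1/3$. For $\kappa>1/3$, our estimator is asymptotically normal with the same variance as least squares with the confounders observed.

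## 1 Introduction

Imaging studies aim to learn which parts of an organ affect a clinical outcome. Li, Fan, Li and Zhu (2026) formulate this question through a functional linear structural equation model (FLSEM), whose linear version is

$$
Y_i=X_i^\top\beta+\langle Z_i,B\rangle+\epsilon_i,\qquad Z_i(t)=X_i^\top C(t)+E_i(t). \tag{1}
$$

Here $Z_i\in L^2(\mathcal T)$ is an image, $X_i\in\mathbb R^p$ contains genetic and other covariates, and $B$ is the causal effect. Unmeasured confounders make $E_i$ and $\epsilon_i$ dependent. Covariate $\ell$ is a valid instrument if $C_\ell\ne0$ and $\beta_\ell=0$.

The instruments supply the $p$ numbers $\beta+\langle C,B\rangle$. Li et al. give a majority-type rule for recovering a truncated expansion of $B$ from them. They also point out that the part of $B$ orthogonal to the profiles $C_\ell$ is lost, even with valid instruments. This part is infinite-dimensional.

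We recover it from a different source of information. A confounder leaves a footprint on the image. If the footprint persists at fine spatial scales, the image itself measures the confounder. We determine when this identifies $B$ and how accurately $B$ can then be estimated. Our contributions are the following.

**(C1) Identification.** Write $E$ as a sum of confounder footprints and an exogenous field with known reproducing kernel Hilbert space (RKHS) $\mathcal H$. The pair $(B,\beta)$ is identified if no nonzero combination of footprints belongs to $\mathcal H$. We also prove a converse (Theorem 1). These results use only second moments and allow infinitely many confounders.

**(C2) The minimax rate.** Suppose that the exogenous field is Gaussian with eigenvalues of order $k^{-2a}$, that $B$ has smoothness $r$, that $m$ basis coefficients are observed, and that $p\le n/2$. Suppose also that there are finitely many confounders, whose standardized energy in the first $K$ coefficients grows at least like $K^\kappa$ (Assumption 3). With $q=a+r$, the minimax $L^2$ error is of order

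$$
n^{-\frac{r}{2q+1}}+n^{-\frac{2\kappa r}{2q(1-\kappa)+\kappa}}+m^{-\frac{\kappa r}{2q}} \tag{2}
$$

(Theorems 2 and 3). No bounded number of instruments improves this rate, even if they are known to be valid.

**(C3) An estimator.** A three-step spectral procedure attains (2) without knowing the number of confounders. Under mild conditions it also adapts to $\kappa$ at no cost in rate.

**(C4) A threshold for inference.** In the setting of (C2), with $r>1$ and $m=\infty$, an average $\langle B,w\rangle$ with $0\ne w\in\mathcal H$ is root-$n$ estimable if and only if $\kappa\ge1/3$. For $\kappa>1/3$, the usual least-squares intervals from our last step are asymptotically valid and have the oracle length (Theorem 4).

### 1.1 Related Work

Functional instrumental regression identifies $B$ under an injectivity condition (Florens and Van Bellegem, 2015). Babii and Florens (2017) and Seo (2026) study estimation and testing when that condition fails. Rules for invalid instruments treat scalar or finite-dimensional exposures (Kang et al., 2016; Mei, Fan and Guo, 2026). Wang et al. (2026) use spatial smoothness to handle invalid instruments when the image is the outcome.

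The idea of recovering latent variables from infinitely many measurements is not ours. The proof of Theorem 1(i) adapts the diversification argument of Chamberlain and Rothschild (1983). The same mechanism underlies perfect classification of curves (Delaigle and Hall, 2012; Berrendero, Cuevas and Torrecilla, 2018). Building on Wang and Blei (2019), Adams and Hansen (2024) analyze adjustment for a finite-valued confounder recovered from conditionally independent regressors. Huang (2026) relates roughness and resolution to minimax rates in a different problem, that of a scalar slope under spatial confounding.

The closest quantitative work is spectral deconfounding (Ćevid, Bühlmann and Meinshausen, 2020) and the doubly debiased lasso (Guo, Ćevid and Bühlmann, 2022). These methods assume sparse coefficients, whereas we assume smooth ones. Condition (A2) of the latter paper requires the smallest singular value of the loadings on $K$ regressors to exceed $K^{1/4}$. For energy of order $K^\kappa$, this means $\kappa>1/2$. It also assumes a sparse column of the idiosyncratic precision matrix. Weak-factor analyses such as Bai and Ng (2023) and Chen and Freeman (2026) work where principal components detect the factors. We cover every $\kappa\in(0,1]$, impose no sparsity on the covariance, and prove matching lower bounds. To our knowledge, the rate (2) and the threshold $1/3$ are new.

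Section 2 treats identification, Section 3 gives the estimator, and Section 4 states its properties and the lower bounds. Section 5 discusses limitations. The appendices contain all proofs.

## 2 Identifiability Conditions

We condition on the design matrix, which has full column rank. The errors $(E_i,\epsilon_i)$ are independent and identically distributed, centered and square integrable, and their law does not depend on the design. We place no restriction on $\beta$ or on $C_\ell\in L^2(\mathcal T)$.

Fix a known orthonormal basis $\{\varphi_k\}$ of $L^2(\mathcal T)$ and a known $a>1/2$. Define the *scores* of a function $f$, and the space $\mathcal H$, by

$$
f^{[k]}=k^a\langle f,\varphi_k\rangle,\qquad \mathcal H=\Big\{f:\sum_k (f^{[k]})^2<\infty\Big\}.
$$

**Assumption 1.** For some $0\le d\le\infty$,

$$
E(t)=\sum_{j=1}^dU_j\Lambda_j(t)+W(t),\qquad \sum_j\|\Lambda_j\|_2^2<\infty .
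$$

The $U_j$ are centered and uncorrelated, with unit variance. The field $W$ is uncorrelated with $(U,\epsilon)$. The covariance matrix $S$ of its scores satisfies $M^{-1}I\preceq S\preceq MI$ for some $M\ge1$.

We call $\Lambda_j$ the *footprint* of $U_j$ and write $\Lambda u=\sum_ju_j\Lambda_j$. The dependence of $\epsilon$ on $U$ is arbitrary. A hidden variable with a nonlinear additive effect on the image is covered by taking the Karhunen–Loève expansion of that effect.

The condition on $S$ says that the RKHS of $W$ equals $\mathcal H$, with an equivalent norm. The $\varphi_k$ need not be eigenfunctions. On $[0,1]$, the Ornstein–Uhlenbeck process satisfies the condition with the cosine basis and $a=1$.

A *structure* is a specification of (1) satisfying Assumption 1. It is *rough* if

$$
\Lambda u\notin\mathcal H\quad\text{for every nonzero square-summable }u. \tag{3}
$$

**Theorem 1.**

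*(i) Two rough structures with the same first and second moments of $(Y,Z)$ given $X$ have the same $B$ and $\beta$.*

*(ii) Suppose that a structure is not rough and that $\epsilon$ is not in the closed linear span of $U$. For every $h\in L^2(\mathcal T)$, the same data are generated by a structure with coefficients $(B+h,\ \beta-\langle C,h\rangle)$. This structure has the same $d$, a possibly larger $M$, and footprints that differ from the original ones by elements of $\mathcal H$. It is jointly Gaussian if the original structure is.*

Part (i) identifies $\beta$, and hence which instruments are valid, without a majority rule. In part (ii), every $h$ orthogonal to $C_1,\dots,C_p$ leaves $\beta$ unchanged. Thus finitely many valid instruments cannot compensate for the failure of (3).

**Example.** Let $d<\infty$ and $\Lambda_j^{[k]}=k^{(\kappa_j-1)/2}g_{kj}$, where $\kappa_j\in(0,1]$ and the $g_{kj}$ are independent standard normal variables, drawn once. Then (3) holds almost surely. If $\kappa_j=1$, the footprint has the same smoothness as a sample path of a Gaussian $W$. For the Fourier basis on a three-dimensional torus, ordered by frequency, the footprint has $3(1-\kappa_j)/2$ more Sobolev derivatives than $W$. A rough footprint can therefore be considerably smoother than the image.

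Rough confounding still has to be corrected. Take $d=1$, $S=I$, $B=0$, $\epsilon=U$ and $\Lambda^{[k]}=k^{(\kappa-1)/2}$. The population regression of $Y$ on the first $R$ scores, adjusted for $X$, gives a coefficient function with $L^2$ norm of order $R^{a-\kappa/2}$, which diverges.

## 3 Estimation

We observe $X_i$, $Y_i$ and the first $m\le\infty$ scores of $Z_i$, for $i\le n$. Put $\theta_k=k^{-a}\langle B,\varphi_k\rangle$, so that $\langle Z,B\rangle=\sum_k\theta_kZ^{[k]}$. The estimator uses three resolutions, $R\le D\le K\le m$.

**Algorithm 1.**

1. *Remove the covariates.* Let $\nu=n-p$, and let the columns of $O_X\in\mathbb R^{n\times\nu}$ be an orthonormal basis of the orthogonal complement of the design. Multiply the outcome and each score vector by $O_X^\top$. Write $\mathbf Y$ for the resulting outcome and $\mathbf Z_J$ for the $\nu\times J$ matrix of the first $J$ scores.

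2. *Find the confounded directions among the coarse scores.* Let $Q\in\mathbb R^{\nu\times D}$ be an orthonormal basis of the column space of $\mathbf Z_D$, and set
$$G=Q^\top\mathbf Z_K\mathbf Z_K^\top Q .$$
Collect the orthonormal eigenvectors of $G$ whose eigenvalues exceed $\lambda_{\min}(G)+(n+\sqrt{DK})\log D$. Multiply them by $Q$ to obtain $\widehat{\mathbf U}\in\mathbb R^{\nu\times\hat d}$.

3. *Fit the outcome.* Regress $\mathbf Y$ on $(\mathbf Z_R,\widehat{\mathbf U})$ by least squares. With $\hat\theta$ the coefficient of $\mathbf Z_R$, return $\widehat B=\sum_{k\le R}k^a\hat\theta_k\varphi_k$.

We set $\widehat B=0$ if a step is undefined.

The compression by $Q$ is what allows small $\kappa$. The confounders contribute eigenvalues of order at least $nK^\kappa$ to the Gram matrix. For $K>n$, the noise in the full Gram matrix has norm of order $\sqrt{nK}$, apart from a multiple of the identity. Compression lowers this to $n+\sqrt{DK}$. It keeps the signal, because the first $D$ scores already nearly span the confounders.

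The resulting $\widehat{\mathbf U}$ estimates the projection of the confounders on the coarse scores. As in two-stage least squares, adjusting for this projection is enough. Step 2 is a form of projected principal components (Fan, Liao and Wang, 2016), with the image supplying its own projection space. It is also related to many-instrument estimation (Bekker, 1994) and to proxy adjustment (Miao, Geng and Tchetgen Tchetgen, 2018).

## 4 Theoretical Properties

Let $L_K=(\Lambda_j^{[k]})_{k\le K,\,j\le d}$ and $N_K=L_K^\top L_K$. The matrix $N_K$ is the energy of the footprints in the first $K$ scores.

**Assumption 2.** The field $W$ is Gaussian and independent of $(U,\epsilon)$. Moreover, $\max_j\mathbb EU_j^4\le M$, $\mathbb E\epsilon^4\le M$ and $p\le n/2$.

**Assumption 3.** We have $d<\infty$ and $\|\Lambda u\|_2\le M\|u\|$. For some $\kappa\in(0,1]$ and integer $K_0\ge1$,

$$
N_K\succeq M^{-1}(K/J)^\kappa\,(I+N_J)\qquad\text{whenever }1\le J\le K\text{ and }K\ge K_0 .
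$$

**Assumption 4.** For some $r>0$, $\sum_kk^{2r}\langle B,\varphi_k\rangle^2\le1$.

Let $\mathcal P_\kappa$ be the class of structures satisfying Assumptions 1–4 with given $(a,r,M,K_0,\kappa)$. Neither $U$ nor $\epsilon$ needs to be Gaussian.

Assumption 3 quantifies (3), and it implies $d\le K_0$. It bounds growth only from below, so confounders may differ in roughness. In the Example, the strong law gives $(N_K)_{jj'}K^{-(\kappa_j+\kappa_{j'})/2}\to\kappa_j^{-1}1\{j=j'\}$. Hence Assumption 3 holds almost surely with $\kappa=\min_j\kappa_j$ and some finite $M$ and $K_0$.

Limits are taken as $\min(n,m)\to\infty$. Put $q=a+r$ and

$$
R_*=\min\Big\{n^{\frac1{2q+1}},\ n^{\frac{2\kappa}{2q(1-\kappa)+\kappa}},\ m^{\frac{\kappa}{2q}}\Big\}.
$$

The rate (2) is of order $R_*^{-r}$.

**Theorem 2.** *Fix $\kappa_0\in(0,1]$. There are constants $A_0,A_1,R_0$, depending only on $(a,r,M,\kappa_0)$, with the following property. Let $\kappa\in[\kappa_0,1]$ and $\max(K_0,R_0)\le R\le R_*$. Let $\widehat B_R$ be the output of Algorithm 1 with*

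$$
D=A_0R,\qquad K=\min\{m,\lceil n^2R^{2q-1}\rceil\}.
$$

*Then*

$$
\sup_{\mathcal P_\kappa}\Pr\big(\|\widehat B_R-B\|_2>A_1R^{-r}\big)\le A_1\big(e^{-R}+K_0^2/n\big).
$$

The choice $R=\lfloor R_*\rfloor$ attains (2) with probability tending to one. The number of confounders may grow, as long as $K_0\le R_*$. Only $R$ depends on $\kappa$, and it can be chosen by the method of Lepski (1991).

**Corollary 1.** *Let $\mathcal R$ be the set of powers of two in $[\log n,n^{1/(2q+1)}]$. Let $\hat R$ be the largest $R\in\mathcal R$ such that $\|\widehat B_R-\widehat B_{R'}\|_2\le2A_1(R')^{-r}$ for every smaller $R'\in\mathcal R$. If $\kappa\ge\kappa_0$ and $K_0\le\log n\le R_*/2$, then $\|\widehat B_{\hat R}-B\|_2\le3A_1(R_*/2)^{-r}$ with probability tending to one, uniformly over $\mathcal P_\kappa$.*

**Theorem 3.** *Fix $\kappa\in(0,1]$ and let $M$ exceed a constant $M_0(a,\kappa)$. There is $c=c(a,r,\kappa)>0$ such that, for all large $\min(n,m)$, every design and every fixed $C$,*

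$$
\inf_{\widetilde B}\ \sup_{\mathcal P_\kappa}\Pr\big(\|\widetilde B-B\|_2\ge cR_*^{-r}\big)\ge\tfrac12 .
$$

*If $p\le R_*$, this remains true when $C$ is known and $\beta$ is known to be zero.*

The first term of (2) is the rate for unconfounded functional regression (Hall and Horowitz, 2007). The third is the cost of finite resolution. The second is the cost of not knowing the footprints: beyond a certain frequency, $n$ images say too little about them. For $m=\infty$, confounding leaves the rate unchanged exactly when $\kappa\ge2q/(6q+1)$.

We next consider a regional effect $\psi=\langle B,w\rangle$, where $0\neq w\in\mathcal H$ is fixed. Let $g=(w^{[k]})_{k\ge1}$ and $\hat\psi=\langle\widehat B,w\rangle$. Define

$$
\eta=\max\big\{n^{-1/2},\ n^{-\kappa/(1-\kappa)},\ m^{-\kappa/2}\big\},
$$

and run Algorithm 1 with

$$
R=\lceil\eta^{-1/q}\log(1/\eta)\rceil,\qquad D=\lceil R\log R\rceil,\qquad K=\min\{m,\lceil n^{2/(1-\kappa)}\rceil,n^3\}. \tag{4}
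$$

Terms with $1-\kappa$ in a denominator are omitted when $\kappa=1$.

**Theorem 4.** *Fix $\kappa\in(0,1]$, $K_0$ and $r>1$.*

*(i) Uniformly over $\mathcal P_\kappa$, $\hat\psi-\psi=O_P(\eta)$.*

*(ii) If $M\ge M_0(a,\kappa)$, there is $c>0$ such that $\inf_{\tilde\psi}\sup_{\mathcal P_\kappa}\Pr(|\tilde\psi-\psi|\ge c\eta)\ge1/4$ for all large $\min(n,m)$.*

*(iii) Let $\kappa>1/3$ and $m^\kappa/n\to\infty$. Fix $B$ and the error law of a structure in $\mathcal P_\kappa$, and suppose that $\sigma^2=\operatorname{Var}(\epsilon)-\|\operatorname{Cov}(U,\epsilon)\|^2>0$. Then*

$$
\sqrt{n-p}\,(\hat\psi-\psi)\ \Rightarrow\ N\big(0,\ \sigma^2g^\top S^{-1}g\big).
$$

*Moreover, $(\hat\psi-\psi)/\widehat{\mathrm{se}}\Rightarrow N(0,1)$, where $\widehat{\mathrm{se}}$ is the ordinary least-squares standard error from Step 3.*

The variance in (iii) is that of Step 3 with the true confounders in place of $\widehat{\mathbf U}$. In this regime, (4) eventually uses $\eta=n^{-1/2}$ and $K=\min(m,n^3)$, so $\kappa$ need not be known.

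By the Cramér–Wold device, the Wald statistic for $J$ fixed, linearly independent weights in $\mathcal H$ is asymptotically $\chi^2_J$ under $B=0$. This gives a test of nullity that needs no valid instrument. In the three-dimensional Example, $\kappa>1/3$ means that each footprint has less than one derivative more than the exogenous field.

For $\kappa<1/3$ and $m=\infty$, the choice (4) satisfies $K^\kappa=o(\sqrt{K/n})$. The optimal estimator thus works at a resolution where a footprint of energy $K^\kappa$ lies below the detection threshold of ordinary principal components (Paul, 2007).

## 5 Discussion

Under Assumption 1, the roughness of the confounders decides whether the whole effect in the linear FLSEM is identified. Under Assumptions 2–4, it also determines the optimal rate. Like instrument validity, roughness is a substantive assumption, and Theorem 1(ii) shows that one smooth confounder defeats it. Trusted instruments remain useful as a check, because (3) identifies $\beta$ and their entries of $\beta$ must be zero.

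Our results take $\mathcal H$ as known, and our estimators use $r$. The rates assume a Gaussian exogenous field, $p\le n/2$, and scores observed without additional scanner noise. Extensions beyond these conditions, and numerical evaluation, are left open.

## Appendix A. Proofs of the Main Theorems

Matrix norms are operator norms. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(a,r,M)$, a lower bound for $\kappa$ and, where relevant, $w$.

### Proof of Theorem 1

For a finitely supported sequence $v$, write $f(v)=\sum_kv_kf^{[k]}$. Let $L=(\Lambda_j^{[k]})_{k,j}$.

(i) The conditional moments determine $C$, $\Gamma=\beta+\langle C,B\rangle$, and the joint covariance of $E$ and $\xi=\langle E,B\rangle+\epsilon$. Let $\mathcal G$ be the set of mean-square limits of $E(v_i)$ along sequences with $\|v_i\|\to0$. We have

$$
E(v)=U^\top L^\top v+W(v),\qquad \operatorname{Var}W(v)\le M\|v\|^2 .
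$$

Hence $\mathcal G$ is contained in the closed span of $U$.

Conversely, the pairs $(v,L^\top v)$ are dense in $\ell_2\oplus\ell_2^d$. Indeed, if $(y,u)$ is orthogonal to all of them, then $(\Lambda u)^{[k]}=-y_k$ for every $k$. So $\Lambda u\in\mathcal H$, and (3) gives $u=0$ and $y=0$. In particular, every pair $(0,u)$ is a limit of such pairs, and $\mathcal G$ equals the closed span of $U$.

It follows that $W^{[k]}$ is the residual of $E^{[k]}$ after projection on $\mathcal G$. This construction uses only the observed covariances. They therefore determine $\operatorname{Cov}(W)$ and $\operatorname{Cov}(W,\xi)=\operatorname{Cov}(W)B$. The operator $\operatorname{Cov}(W)$ is injective, since

$$
\operatorname{Var}\langle W,h\rangle\ge M^{-1}\sum_kk^{-2a}\langle h,\varphi_k\rangle^2 .
$$

This determines $B$, and then $\beta=\Gamma-\langle C,B\rangle$.

(ii) After an orthogonal transformation of $U$, we may assume $\Lambda_1\in\mathcal H$. Put $W^+=W+U_1\Lambda_1$ and $\epsilon'=\epsilon-\langle E,h\rangle$. The score covariance of $W^+$ is bounded above and below.

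Let $e\ne0$ be the residual of $\epsilon$ on $U$. It is uncorrelated with $(U,W)$. The residual of $\epsilon'$ on $(U_j)_{j\ge2}$ is $e+f$, where $f$ lies in the closed span of $(U_1,W)$. Define

$$
U_1'=\frac{e+f}{\sqrt{\operatorname{Var}(e+f)}},\qquad \Lambda_1'=\mathbb E(W^+U_1'),\qquad W'=W^+-U_1'\Lambda_1' .
$$

With $\rho^2=\operatorname{Var}f/\operatorname{Var}(e+f)<1$, the Cauchy–Schwarz inequality gives $\Lambda_1'(v)^2\le\rho^2\operatorname{Var}W^+(v)$. Therefore $\Lambda_1'\in\mathcal H$ and

$$
(1-\rho^2)\operatorname{Var}W^+(v)\le\operatorname{Var}W'(v)\le\operatorname{Var}W^+(v).
$$

The field $W'$ is uncorrelated with $U_1',U_2,\dots$, and hence with $\epsilon'$. Thus $E=U_1'\Lambda_1'+\sum_{j\ge2}U_j\Lambda_j+W'$ satisfies Assumption 1, and

$$
Y=X^\top(\beta-\langle C,h\rangle)+\langle Z,B+h\rangle+\epsilon'.
$$

Undoing the orthogonal transformation changes each original footprint by a multiple of $\Lambda_1'-\Lambda_1\in\mathcal H$. All operations are linear, so they preserve joint Gaussianity. ∎

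### Notation for the upper bounds

Bold letters denote sample matrices after multiplication by $O_X^\top$. Thus $\mathbf Z_J=\mathbf UL_J^\top+\mathbf W_J$. The $\nu$ rows of $\mathbf W$ are independent $N(0,S)$ sequences, independent of $(\mathbf U,\boldsymbol\epsilon)$. When $d=0$, terms involving $\mathbf U$ are absent.

Each entry of $\mathbf U^\top\mathbf U$, and also $\|\boldsymbol\epsilon\|^2$, is a bilinear form in the original errors whose matrix is the projection $O_XO_X^\top$. By the fourth-moment bounds, its variance is $O(n)$. Chebyshev's inequality shows that the event

$$
\mathcal E_0=\{\|\mathbf U^\top\mathbf U/\nu-I\|\le1/2,\ \ \|\boldsymbol\epsilon\|^2\le2M\nu\}
$$

has probability $1-O(K_0^2/n)$. We condition on a value of $(\mathbf U,\boldsymbol\epsilon)$ in $\mathcal E_0$.

Let $P_U$ be the projection on the columns of $\mathbf U$, and put $\theta_R=(\theta_k)_{k\le R}$. Then

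$$
\mathbf Y=\mathbf Z_R\theta_R+\mathbf U\gamma+\mathbf t+\mathbf e,
$$

where

$$
\mathbf e=(I-P_U)\boldsymbol\epsilon,\qquad \mathbf t=\sum_{k>R}\theta_k\mathbf W^{[k]},\qquad \gamma=(\mathbf U^\top\mathbf U)^{-1}\mathbf U^\top\boldsymbol\epsilon+\Big(\sum_{k>R}\theta_k\Lambda_j^{[k]}\Big)_{j\le d}.
$$

Let $\Theta$ be an orthogonal map of $\mathbb R^\nu$ with $\Theta\mathbf U=\mathbf U$. Replacing $(\mathbf W,\mathbf e)$ by $(\Theta\mathbf W,\Theta\mathbf e)$ rotates the data, so it changes neither $\widehat B$ nor the standard errors. Also, $\Theta\mathbf W$ has the law of $\mathbf W$. Averaging over $\Theta$, we may assume that

$$
\mathbf e/\|\mathbf e\|\text{ is uniform on the unit sphere of }\operatorname{col}(\mathbf U)^\perp\text{ and independent of }\mathbf W. \tag{5}
$$

For $J\in\{D,K\}$, define

$$
\mathbf U_J=\mathbf Z_JL_JN_J^{-1}=\mathbf U+\mathbf W_JL_JN_J^{-1}.
$$

Put $\mathbf A=Q^\top\mathbf U_K$, and define the projections

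$$
P=QQ^\top,\qquad H=P-Q\mathbf A(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top Q^\top,\qquad \widehat H=P-\widehat{\mathbf U}\widehat{\mathbf U}^\top .
$$

Note that $H\mathbf U_K=0$. Since $P\mathbf Z_R=\mathbf Z_R$, the residual of $\mathbf Z_R$ on $\widehat{\mathbf U}$ is $\widehat{\mathbf V}=\widehat H\mathbf Z_R$. Hence

$$
\hat\theta-\theta_R=(\widehat{\mathbf V}^\top\widehat{\mathbf V})^{-1}\widehat{\mathbf V}^\top\widehat H(\mathbf U\gamma+\mathbf t+\mathbf e). \tag{6}
$$

Finally, set

$$
\zeta=K^{-\kappa/2}+\frac{\sqrt{DK}}{nK^\kappa},\qquad \delta=(R/D)^{\kappa/2}+\sqrt{D/n}+\zeta(R^a+\log D).
$$

Lemma 2 in Appendix B controls every term in (6) once $\delta$ is below a constant $\delta_0$.

### Proof of Theorem 2

The inequality $R\le R_*$ gives $n\ge R^{2q+1}$ and $K^\kappa\ge R^{2q}$. In particular, $D\le K$ for large $R$, since $2q/\kappa>1$. The choice of $K$ gives $\sqrt{DK}/n\le\sqrt{2A_0}\,R^q$. Therefore

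$$
\zeta+\sqrt{D/n}\le(1+3\sqrt{A_0})R^{-q}.
$$

Choose an integer $A_0$ with $A_0^{-\kappa_0/2}\le\delta_0/2$. Since $q>a$, we have $\delta\le\delta_0$ for all $R$ above a constant $R_0$. By (6) and Lemma 2, with conditional probability $1-O(e^{-R})$,

$$
\|\hat\theta-\theta_R\|\lesssim n^{-1/2}\big(\|\widehat H\mathbf U\|+\|\mathbf t\|+\|P\mathbf e\|\big)\lesssim\zeta+R^{-q}+\sqrt{D/n}\lesssim R^{-q}.
$$

Thus $\|\widehat B-B\|_2\le R^a\|\hat\theta-\theta_R\|+R^{-r}\lesssim R^{-r}$. Adding $\Pr(\mathcal E_0^c)$ completes the proof. ∎

### Proof of Corollary 1

Let $R^\circ$ be the largest element of $\mathcal R$ not exceeding $R_*$, so that $R^\circ>R_*/2$. By a union bound, the error bound of Theorem 2 holds at all grid points up to $R^\circ$ with probability tending to one. On this event, $\hat R\ge R^\circ$. Hence

$$
\|\widehat B_{\hat R}-B\|_2\le\|\widehat B_{\hat R}-\widehat B_{R^\circ}\|_2+\|\widehat B_{R^\circ}-B\|_2\le3A_1(R^\circ)^{-r}.\qquad∎
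$$

### Proof of Theorem 3

For a finitely supported $v$, put $B_v=-\sum_kk^av_k\varphi_k$ and $\beta_v=-\langle C,B_v\rangle$. The means of $(Y,Z)$ then do not depend on $v$. It suffices to compare the laws of $n$ copies of $(E,\xi)$, where $\xi=\langle E,B_v\rangle+\epsilon$. Constants in this proof do not depend on $M$.

*An unconfounded family.* Take $d=0$, $S=I$ and $\epsilon\sim N(0,1)$. The resulting laws satisfy

$$
\mathrm{KL}(P_v,P_0)\le n\|v\|^2/2. \tag{7}
$$

*A confounded family.* Fix an integer $K$. Put $\lambda_k=k^{(\kappa-1)/2}$ and $\lambda=(\lambda_k)_{k\le K}$. Note that $J^\kappa\le\sum_{k\le J}\lambda_k^2\le J^\kappa/\kappa$. Let $U_0$, $e$ and $z_1,z_2,\dots$ be independent standard normal variables. Under every hypothesis, set

$$
E^{[k]}=\lambda_kU_0+z_k\quad(k\le K),\qquad \xi=U_0+e .
$$

Let $v\in\mathbb R^K$ satisfy $\|v\|\,\|\lambda\|\le1/8$. Put $\alpha=1+v^\top\lambda\in[7/8,9/8]$ and $s^2=\alpha^2+\|v\|^2$. The confounder under hypothesis $v$ is

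$$
U_v=\{U_0+E(v)\}/s\sim N(0,1).
$$

Given signs $\omega_k\in\{-1,1\}$, define the remaining scores by $E^{[k]}=\omega_k\lambda_kU_v+z_k$ for $k>K$.

We check that this structure lies in $\mathcal P_\kappa$ whenever $B_v$ satisfies Assumption 4. We have $\xi=\langle E,B_v\rangle+\epsilon$ with $\epsilon=sU_v+e$. On the first $K$ scores, the footprint of $U_v$ is $(\alpha\lambda+v)/s$. The residual field is Gaussian and independent of $(U_v,e)$. Its score covariance is block diagonal, with the identity beyond $K$ and leading block

$$
I+s^{-2}\big\{\|v\|^2\lambda\lambda^\top-\alpha(\lambda v^\top+v\lambda^\top)-vv^\top\big\}.
$$

The perturbation has norm at most $(1/32+\alpha/4)/\alpha^2<1/2$. Since $\lambda_1=1$ and $\|v\|\le1/8$, we also have $N_J\asymp J^\kappa$ for all $J\ge1$. The scores of the footprint are bounded, so its $L^2$ norm is bounded because $a>1/2$. Assumptions 1–3 therefore hold with $K_0=1$ and $M\ge M_0(a,\kappa)$, for every choice of signs.

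Let $\bar P_v$ be the law of the sample when the $\omega_k$ are independent fair signs, shared by all subjects. Let $\mathbf u_v\in\mathbb R^n$ be the sample vector of $U_v$. Revealing $\mathbf u_0$ and the first $K$ scores can only increase divergences. Their joint law with the outcomes does not depend on $v$, and they determine every $\mathbf u_v$. Given them, the later score vectors are independent, with laws

$$
\tfrac12N(\lambda_k\mathbf u_v,I)+\tfrac12N(-\lambda_k\mathbf u_v,I).
$$

Moreover, $\operatorname{Var}(U_v-U_0)=2(1-\alpha/s)\le2\|v\|^2$. Lemma 3 and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\mathrm{KL}(\bar P_v,\bar P_0)&\lesssim\sum_{K<k\le m}\lambda_k^4\ \mathbb E\big[\|\mathbf u_v-\mathbf u_0\|^2(\|\mathbf u_v\|^2+\|\mathbf u_0\|^2)\big]\\
&\lesssim n^2\|v\|^2\sum_{K<k\le m}k^{2\kappa-2}.
\end{aligned} \tag{8}
$$

The last sum is zero if $K\ge m$, and is at most $3K^{2\kappa-1}$ if $\kappa\le1/3$.

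*Choice of hypotheses.* Let $R=\lceil R_*\rceil$, and consider vectors supported on $\{R+1,\dots,3R\}$. If $p\le R_*$, also impose the $p$ constraints $\langle C,B_v\rangle=0$, which make $\beta_v=0$. The resulting subspace has dimension at least $R$.

Let $\rho=c_1R^{-q}$, with $c_1$ small. By a volume argument, the ball of radius $\rho$ in this subspace contains $2^R$ points at mutual distance at least $\rho/2$. Their functions $B_v$ satisfy Assumption 4 and are separated in $L^2$ by at least $c_1R^{-r}/2$. There are three cases.

* If $R_*=n^{1/(2q+1)}$, use the unconfounded family. By (7), each divergence is at most $c_1^2R$.

* If $R_*=m^{\kappa/(2q)}$, use the confounded family with $K=\lceil R^{2q/\kappa}\rceil$. This is allowed, because $3R\le K$ for large $R$ and $\rho\|\lambda\|\lesssim c_1$. Here $K\ge m$, so the divergences vanish.

* Otherwise, the middle term of $R_*$ is smaller than the first, which forces $\kappa<2q/(6q+1)<1/3$. Use the confounded family with the same $K$. By (8), each divergence is $\lesssim c_1^2n^2R^{-2q(1-\kappa)/\kappa}\le c_1^2R$.

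In each case, Fano's inequality bounds the average probability of selecting the wrong hypothesis from below by

$$
1-\frac{O(c_1^2R)+\log2}{R\log2}\ge\frac12,
$$

for small $c_1$ and large $R$. Since $B_v$ does not depend on the signs, the same bound holds for the supremum over $\mathcal P_\kappa$. The theorem follows with $c$ a fixed multiple of $c_1$. ∎

### Proof of Theorem 4

(i) The choices (4) give $K^{-\kappa/2}\le\eta$ and $K^{1-\kappa}\le2n^2$. Since $q>a+1$,

$$
\zeta\lesssim\sqrt D\,K^{-\kappa/2},\qquad R^{-q}=o(\eta),\qquad DR^a\eta\to0. \tag{9}
$$

Hence $\delta\to0$, and Lemma 2 applies with probability tending to one. Put $g_R=(g_k)_{k\le R}$ and $\hat x=\widehat{\mathbf V}(\widehat{\mathbf V}^\top\widehat{\mathbf V})^{-1}g_R$. Then $\|\hat x\|\lesssim n^{-1/2}$, and (6) gives

$$
\hat\psi-\psi=\hat x^\top\mathbf e+\hat x^\top\widehat H\mathbf U_K\gamma+\hat x^\top(\mathbf U-\mathbf U_K)\gamma+\hat x^\top\mathbf t-\sum_{k>R}g_k\theta_k .
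$$

The third term is $O(K^{-\kappa/2})$, and the last two are $O(R^{-q})$. A norm bound on the second term gives only $O(\zeta)$. We gain a factor $\sqrt D$ by symmetry.

Define $x$ as $\hat x$, with $H$ in place of $\widehat H$. Then $Hx=x$, and $x$ is measurable with respect to the $\sigma$-field $\mathcal F$ of Lemma 2. By Lemma 2(d), $\|x\|\lesssim n^{-1/2}$ and $\|\hat x-x\|\lesssim\zeta R^a/\sqrt n$. Also, $\|\widehat H\mathbf U_K\|=\|(\widehat H-H)\mathbf U_K\|\lesssim\sqrt n\zeta$. Hence

$$
\hat x^\top\widehat H\mathbf U_K\gamma=x^\top\widehat H\mathbf U_K\gamma+O(\zeta^2R^a),
$$

and $\zeta^2R^a=o(K^{-\kappa/2})$ by (9).

When the bound on $\Xi\Xi^\top$ in Lemma 2(b) holds, define $H_0$ as $\widehat H$, but from the top $d$ eigenvectors of $\mathbf AN_K\mathbf A^\top+\Xi\Xi^\top$. Otherwise put $H_0=H$. The relevant eigengap is at least of order $nK^\kappa$, so the Davis–Kahan theorem gives

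$$
\|\widehat H-H_0\|\lesssim\frac{\|\Delta\|}{nK^\kappa}\lesssim K^{-\kappa}.
$$

Now condition on $\mathcal F$, on the $\mathcal F$-measurable event where $\|x\|\lesssim n^{-1/2}$ and the singular values of $\mathbf A$ are of order $\sqrt n$. Then $\|H_0-H\|\lesssim\zeta$ for every value of $\Xi$. The law of $\Xi$, and the bound imposed on it, are invariant under orthogonal maps of $\mathbb R^D$ that fix the columns of $\mathbf A$. Consequently, $y=HH_0\mathbf U_K\gamma$ is spherically symmetric in the range of $H$. This range has dimension $D-d$, and $\|y\|\lesssim\sqrt n\zeta$. Therefore

$$
\mathbb E\{(x^\top H_0\mathbf U_K\gamma)^2\mid\mathcal F\}=\mathbb E\{(x^\top y)^2\mid\mathcal F\}\lesssim\frac{\zeta^2}{D-d}\lesssim K^{-\kappa}.
$$

Collecting terms, we obtain, uniformly over $\mathcal P_\kappa$,

$$
\hat\psi-\psi=\hat x^\top\mathbf e+O_P(K^{-\kappa/2})+o_P(\eta). \tag{10}
$$

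By (5), $\hat x^\top\mathbf e=O_P(n^{-1/2})$. This proves (i).

(ii) Choose $k_0$ with $g_{k_0}\ne0$. In the families from the proof of Theorem 3, compare $v=0$ with the vector whose only nonzero entry is $v_{k_0}=c_1\eta$. The values of $\psi$ differ by $c_1\eta|g_{k_0}|$.

If $\eta=n^{-1/2}$, use (7). Otherwise use the confounded family with $K=\lceil\eta^{-2/\kappa}\rceil$. If $\eta=m^{-\kappa/2}$, the divergence is zero. In the remaining case, $\eta=n^{-\kappa/(1-\kappa)}$ and $\kappa<1/3$, so (8) bounds it by a multiple of

$$
c_1^2n^2\eta^{2(1-\kappa)/\kappa}=c_1^2 .
$$

For small $c_1$, Pinsker's inequality makes the total variation distance at most $1/2$. The two-point bound proves (ii).

(iii) Now $\eta=n^{-1/2}$ eventually, and $K^{-\kappa/2}=o(n^{-1/2})$. By (10), it remains to study $\hat x^\top\mathbf e$.

Let $S_R$ be the leading $R\times R$ block of $S$. Lemmas 1 and 2 give $\|\widehat{\mathbf V}^\top\widehat{\mathbf V}/\nu-S_R\|=O_P(\delta)$ and $\|P_U\widehat{\mathbf V}\|=O_P(\sqrt n\delta)$. Moreover,

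$$
g_R^\top S_R^{-1}g_R=\sup_{v\in\mathbb R^R}\{2g_R^\top v-v^\top S_Rv\}\ \uparrow\ g^\top S^{-1}g .
$$

Thus $\nu\|\hat x\|^2\to g^\top S^{-1}g$ and $\nu\|P_U\hat x\|^2\to0$ in probability. The variance bound used for $\mathcal E_0$, applied also to $\mathbf U^\top\boldsymbol\epsilon$, gives $\|\mathbf e\|^2/\nu\to\sigma^2$ in probability. By (5), the conditional law of $\hat x^\top\mathbf e$ is that of

$$
\|(I-P_U)\hat x\|\,\|\mathbf e\|\,z_1/\|z\|,\qquad z\sim N(0,I_{\nu-d}).
$$

This proves the normal limit.

The residual vector of Step 3 differs from $\mathbf e$ in norm by at most

$$
\{\|(I-P)\mathbf U\|+\|\widehat H\mathbf U\|\}\|\gamma\|+\|\mathbf t\|+\|P\mathbf e\|=o_P(\sqrt n).
$$

Hence the residual variance $\hat\sigma^2$ converges in probability to $\sigma^2$. Since $\widehat{\mathrm{se}}=\hat\sigma\|\hat x\|$, the last claim follows. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 1.** *Let $F$ have $N$ independent $N(0,\Sigma)$ rows, with $\|\Sigma\|\le s^2$ and $\operatorname{rank}\Sigma\le k$. Each statement below holds with probability at least $1-2e^{-D}$.*

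*(a) $\|F\|\le s(\sqrt N+\sqrt k+\sqrt{2D})$. If $\Sigma=I_k$ and $N\ge k$, all singular values are within $\sqrt k+\sqrt{2D}$ of $\sqrt N$.*

*(b) If $N=D\le k$, then $\|FF^\top-\operatorname{tr}(\Sigma)I\|\lesssim s^2\sqrt{Dk}$.*

*Proof.* Part (a) is Theorem II.13 of Davidson and Szarek (2001), after factoring out $\Sigma^{1/2}$. For (b), fix a unit vector $u$. Then $F^\top u\sim N(0,\Sigma)$. By Lemma 1 of Laurent and Massart (2000),

$$
\big|\,\|F^\top u\|^2-\operatorname{tr}\Sigma\,\big|\le2s^2(\sqrt{kx}+x)
$$

with probability at least $1-2e^{-x}$. Take $x=4D$ and a union bound over a $1/4$-net of the sphere with at most $9^D$ points. ∎

**Lemma 2.** *Let Assumptions 1–4 hold, and let $K_0\le R\le D\le K\le m$. Let $\mathcal F$ be generated by $(\mathbf U,\boldsymbol\epsilon,\mathbf W_D,\mathbf W_KL_K)$. There is $\delta_0=\delta_0(M)>0$ such that, if $\delta\le\delta_0$, the following hold with probability $1-O(e^{-D})$, conditionally on any value in $\mathcal E_0$.*

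*(a) $\|\mathbf U_K-\mathbf U\|\lesssim\sqrt nK^{-\kappa/2}$ and $\|(I-P)\mathbf U\|\lesssim\sqrt n\delta$. All singular values of $\mathbf A$ are of order $\sqrt n$.*

*(b) We have $G=\mathbf AN_K\mathbf A^\top+\Xi\Xi^\top+\Delta$, where $\|\Delta\|\lesssim n$ and $\|\Xi\Xi^\top-\tau I\|\lesssim\sqrt{DK}$ for a deterministic $\tau$. Here $\Xi$ is independent of $\mathcal F$ and has independent, identically distributed, centered Gaussian rows.*

*(c) $\hat d=d$, $\|\widehat H-H\|\lesssim\zeta$ and $\|\widehat H\mathbf U\|\lesssim\sqrt n\zeta$.*

*(d) $\|H\mathbf Z_R-\mathbf W_R\|\lesssim\sqrt n\delta$ and $\|(\widehat H-H)\mathbf Z_R\|\lesssim\sqrt n\zeta R^a$. All singular values of $H\mathbf Z_R$ and $\widehat H\mathbf Z_R$ are of order $\sqrt n$.*

*(e) $\|\gamma\|\lesssim1$, $\|\mathbf t\|\lesssim\sqrt nR^{-q}$ and $\|P\mathbf e\|\lesssim\sqrt D$.*

*Proof.* A small $\delta$ forces $D$ to be large, $D/n$ to be small, and $d\le R\le D/2$. We apply Lemma 1 a bounded number of times. Constants in this proof depend only on $M$.

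(a) For $J\in\{D,K\}$, Assumption 3 gives $N_J\succeq M^{-1}J^\kappa I$. The rows of $\mathbf U_J-\mathbf U$ therefore have covariance at most $M^2J^{-\kappa}I$, so

$$
\|\mathbf U_J-\mathbf U\|\lesssim\sqrt nJ^{-\kappa/2}.
$$

Since $P\mathbf U_D=\mathbf U_D$, both $\|(I-P)\mathbf U\|$ and $\|P\mathbf U_K-\mathbf U\|$ are $O(\sqrt nD^{-\kappa/2})$. The matrices $\mathbf A$ and $P\mathbf U_K$ have the same singular values, and those of $\mathbf U$ are of order $\sqrt n$.

(b) Let $\Pi=L_KN_K^{-1}L_K^\top$. Since $L_K^\top(I-\Pi)=0$,

$$
\mathbf Z_K\mathbf Z_K^\top=\mathbf U_KN_K\mathbf U_K^\top+\mathbf W_K(I-\Pi)\mathbf W_K^\top .
$$

Gaussian regression on $(\mathbf W_D,\mathbf W_KL_K)$, row by row, gives $\mathbf W_K(I-\Pi)=F_1+F_2$. Here $F_1$ is $\mathcal F$-measurable and $F_2$ is independent of $\mathcal F$. Each has independent, identically distributed Gaussian rows with covariance of norm at most $M$. For $F_1$, this covariance has rank at most $D+d$, so $\|F_1\|\lesssim\sqrt n$.

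The matrices $Q$ and $\mathbf A$ are $\mathcal F$-measurable. Hence $\Xi=Q^\top F_2$ has the stated law, and Lemma 1(b) bounds $\Xi\Xi^\top-\tau I$. The remainder is

$$
\Delta=Q^\top F_1F_1^\top Q+Q^\top F_1\Xi^\top+\Xi F_1^\top Q .
$$

Given $\mathcal F$, the last term is a $D\times D$ matrix with independent Gaussian rows whose covariance has norm $O(n)$. Thus $\|\Delta\|\lesssim n+\sqrt{nD}\lesssim n$.

(c) Put $s=n+\sqrt{DK}$, so that $s\le\zeta nK^\kappa$. By (b), $G$ is within $O(s)$ of $\mathbf AN_K\mathbf A^\top+\tau I$. By (a), $\mathbf AN_K\mathbf A^\top$ has $D-d$ zero eigenvalues, and its other eigenvalues are $\gtrsim nK^\kappa\ge s/\zeta$.

Since $\log D$ is large and $\zeta\log D$ is small, Weyl's inequality shows that Step 2 selects exactly $d$ eigenvectors. The Davis–Kahan theorem bounds the change in a spectral projection by a constant times the perturbation divided by the eigengap. This gives $\|\widehat H-H\|\lesssim\zeta$. Finally,

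$$
\widehat H\mathbf U=(\widehat H-H)\mathbf U_K+\widehat H(\mathbf U-\mathbf U_K),
$$

which has norm $O(\sqrt n\zeta)$.

(d) Let $T=L_DN_D^{-1}L_R^\top$. Assumption 3 gives

$$
\|T\|^2=\|L_RN_D^{-1}L_R^\top\|\le M(R/D)^\kappa .
$$

Put $\mathbf V=\mathbf Z_R-\mathbf U_DL_R^\top=\mathbf W_R-\mathbf W_DT$. Then $P\mathbf V=\mathbf V$ and $\|\mathbf V-\mathbf W_R\|\lesssim\sqrt n(R/D)^{\kappa/2}$. The Gaussian matrix $\mathbf V$ is independent of $\mathbf U$, so $\|\mathbf V\|\lesssim\sqrt n$ and $\|\mathbf U^\top\mathbf V\|\lesssim\sqrt{nD}$. Using (a),

$$
\|(I-H)\mathbf V\|=\|\mathbf A(\mathbf A^\top\mathbf A)^{-1}\mathbf U_K^\top\mathbf V\|\lesssim\sqrt D+\sqrt nK^{-\kappa/2}.
$$

Hence $\|(I-H)\mathbf W_R\|\lesssim\sqrt n\delta$. Also, $\|L_R\|\le MR^a$ and

$$
H\mathbf Z_R-\mathbf W_R=H(\mathbf U-\mathbf U_K)L_R^\top-(I-H)\mathbf W_R .
$$

This proves the first bound. The second follows from (c) and $\|\mathbf Z_R\|\lesssim\sqrt nR^a$. The singular values of $\mathbf W_R$ are of order $\sqrt n$ by Lemma 1(a), which gives the last claim for small $\delta_0$.

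(e) The first summand of $\gamma$ is bounded on $\mathcal E_0$. The second has norm at most $M\|B\|_2\le M$. The entries of $\mathbf t$ are independent centered Gaussian variables with variance at most $M\sum_{k>R}\theta_k^2\le MR^{-2q}$.

By (5), write $\mathbf e=\|\mathbf e\|z/\|z\|$, with $z$ standard Gaussian on $\operatorname{col}(\mathbf U)^\perp$ and independent of $P$. Then $\|Pz\|\lesssim\sqrt D$, $\|z\|\gtrsim\sqrt n$ and $\|\mathbf e\|\lesssim\sqrt n$. ∎

Bounds of the next type are known for symmetric Gaussian mixtures (see, for example, Wu and Zhou, 2021). We include a proof.

**Lemma 3.** *Let $\mu_x=\frac12N(x,I_n)+\frac12N(-x,I_n)$. With an absolute constant,*

$$
\mathrm{KL}(\mu_x,\mu_y)\lesssim\|x-y\|^2(\|x\|^2+\|y\|^2).
$$

*Proof.* Let $s=\max(\|x\|,\|y\|)$. If $s\ge1$, convexity gives the sufficient bound $\|x-y\|^2/2$.

Suppose $s<1$. The density of $\mu_x$ relative to $N(0,I_n)$ is $f_x(z)=e^{-\|x\|^2/2}\cosh(x^\top z)$. We have $f_y\ge e^{-1/2}$ and, under $N(0,I_n)$, $\mathbb Ef_xf_y=\cosh(x^\top y)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

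$$
\mathrm{KL}(\mu_x,\mu_y)\le e^{1/2}\,\mathbb E(f_x-f_y)^2=e^{1/2}\sum_{j=2,4,\dots}\frac{\|x^{\otimes j}-y^{\otimes j}\|^2}{j!}.
$$

The Euclidean norms of these tensors satisfy $\|x^{\otimes j}-y^{\otimes j}\|\le js^{j-1}\|x-y\|$. The sum is therefore $O(s^2\|x-y\|^2)$. ∎
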